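# A CONVERSE TO THE SUBDIFFERENTIAL FORMULA FOR AN UPPER ENVELOPE: STRICTLY CONVEX VALUE FUNCTIONS OF SMOOTH CONVEX PROGRAMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strictly convex functions $f:\mathbb R^d\to\mathbb R$ that can be written as

$$(*)\qquad f(x)=\min_{w\in\ell^2}\ \max_{1\le i\le n} g_i(x,w),$$

where the $g_i$ are convex and of class $C^1$ and the minimum is attained. This is possible if and only if $\mathbb R^d$ is exhausted by a finite chain of closed sets, on each layer of which $\partial f$ is the convex hull of finitely many continuous maps. If $f$ is also semialgebraic, the condition just says that every $\partial f(x)$ is a polytope, and $n=kd+1$ functions suffice when these polytopes have at most $k$ vertices. We give applications to strictly convex and to smooth semialgebraic convex bodies, and show that strict convexity cannot be omitted. Whether $\ell^2$ can be replaced by a finite-dimensional space is left open.

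*Mathematics Subject Classification.* 49J52, 52A41, 90C25.

*Key words:* Subdifferential calculus, upper envelope, value function, lifts of convex sets.

## 1. Introduction

Let $f_1,\dots,f_n$ be proper convex functions on a Hausdorff locally convex space, and let $f$ be their upper envelope. Suppose that $f_1,\dots,f_{n-1}$ are finite and continuous at some point of $\operatorname{dom}f_n$. Volle [13] proved that, for every $x\in\operatorname{dom}f$,

$$\partial f(x)=\operatorname{co}\{\partial f_k(x): f_k(x)=f(x)\}+\sum_{i=1}^n N(\operatorname{dom}f_i,x),\tag{1}$$

where $N$ denotes the normal cone. For finite, continuous and Gâteaux differentiable $f_i$, this is the classical rule

$$\partial f(x)=\operatorname{co}\{\nabla f_k(x): f_k(x)=f(x)\}.\tag{2}$$

These rules also limit what a smooth convex model can express. By (2), a finite upper envelope of smooth convex functions has polytopes as subdifferentials. The same holds after minimization over auxiliary variables, however many, provided the minimum is attained. For instance, the Euclidean norm of the plane cannot be obtained in this way. Our question is whether there are other limitations.

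We answer it for strictly convex functions on $\mathbb R^d$, with an auxiliary variable ranging over a Hilbert space. There is exactly one further limitation: the polytopes must be spanned by continuous maps on finitely many layers. For semialgebraic functions this is automatic. In that class, therefore, the pointwise restriction given by (2) is necessary and sufficient.

The closest earlier work belongs to two subjects. Without auxiliary variables, smooth convex interpolation is governed by the extension theorems of Azagra and Mudarra [2]. A converse to (2) is then impossible: Rockafellar [10] showed that a piecewise smooth function of several variables has no isolated singularity. With auxiliary variables one enters the theory of lifts, in which Yannakakis [14] and Gouveia, Parrilo and Thomas [7] related representations to factorizations of the slack function. That theory gives sufficient conditions for semidefinite lifts (Helton and Nie [8]), and obstructions to semidefinite lifts (Scheiderer [12]) and to lifts over products of smooth cones (Fawzi [6], Saunderson [11]). We know of no earlier characterization of the value functions of smooth convex programs. We borrow the idea of factorizing the slack function. The main work is to continue such a factorization across the points where $\partial f$ jumps.

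We write $\Delta_n$ for the unit simplex of $\mathbb R^n$ and $E(f)$ for the epigraph of $f$. A *smooth system* over $\mathbb R^p$ is a finite family $G_1,\dots,G_n$ of real-valued, continuous, Gâteaux differentiable convex functions on $\mathbb R^p\times W$ that are all negative at some common point (Slater's condition). Here $W$ is any Hausdorff locally convex space. The *shadow* of the system is

$$\{z\in\mathbb R^p:\ \exists w\in W,\ G_i(z,w)\le0\text{ for all }i\}.$$

For $z$ in the shadow, let $\Lambda(z)$ be the set of pairs $(\lambda,y)\in\Delta_n\times\mathbb R^p$ such that

$$\sum_i\lambda_iG_i(z',w')\ge\langle y,z'-z\rangle\quad\text{for all }(z',w').\tag{3}$$

Part a) of the following lemma is the usual multiplier rule. Part b) follows the basic multipliers as $z$ varies.

**LEMMA 1.** *Let the closed set $C\subset\mathbb R^p$ be the shadow of a smooth system $G_1,\dots,G_n$.*

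a) *For $z\in C$, the set $\Lambda(z)$ is cut out of $\Delta_n\times\mathbb R^p$ by linear equations that determine $y$ from $\lambda$. The nonzero elements of $N(C,z)$ are exactly the positive multiples of the vectors $y$ occurring in $\Lambda(z)$.*

b) *For $\emptyset\ne B\subset\{1,\dots,n\}$, let $F_B$ be the set of $z\in C$ for which $\Lambda(z)$ contains a pair with $\operatorname{supp}\lambda\subset B$. Put $U_B=F_B\setminus\bigcup_{B'\subsetneq B}F_{B'}$. Then $F_B$ is closed, and there are continuous maps $y_B:U_B\to\mathbb R^p\setminus\{0\}$ such that, for every $z\in C$, the cone $N(C,z)$ is generated by the $y_B(z)$ for which $z\in U_B$.*

PROOF. a) Fix $w$ with $G_i(z,w)\le0$ for all $i$. At $(z,w)$, the left side of (3) is nonpositive and the right side is zero. Hence (3) is equivalent to

$$\lambda_iG_i(z,w)=0\ \text{ for all }i,\qquad \sum_i\lambda_i\nabla G_i(z,w)=(y,0).$$

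This proves the first assertion. Inequality (3) gives $y\in N(C,z)$, and Slater's condition gives $y\neq0$.

Conversely, let $0\ne y\in N(C,z)$. The upper envelope of the $G_i$ and of $(z',w')\mapsto-\langle y,z'-z\rangle$ is nonnegative and vanishes at $(z,w)$. By (2), there is $(\mu_0,\dots,\mu_n)\in\Delta_{n+1}$ with

$$\sum_{i\ge1}\mu_iG_i(z',w')\ge\mu_0\langle y,z'-z\rangle\quad\text{for all }(z',w').$$

Slater's condition excludes $\mu_0=0$, and $y\ne0$ excludes $\mu_0=1$. It remains to divide by $1-\mu_0$.

b) By (3), $\Lambda$ has closed graph. Taking $w'=0$ and $|z'-z|\le1$ shows that $\Lambda$ is locally bounded. Thus $F_B$ is closed.

Let $z\in U_B$. If $\Lambda(z)$ contained two pairs supported in $B$, we could move along the line through them until some $\lambda_i$ with $i\in B$ vanished. This would contradict $z\in U_B$. So there is exactly one such pair $(\lambda_B(z),y_B(z))$. It is continuous on $U_B$, by closedness of the graph and local boundedness.

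Finally, $\Lambda(z)$ is a possibly empty polytope. A vertex with support $B$ is the only element supported in $B$, since otherwise it could be moved in two opposite directions. Hence $z\in U_B$, and this vertex is $(\lambda_B(z),y_B(z))$. We conclude by a). ∎

## 2. A general representation theorem

Throughout, $X=\mathbb R^d$ with $d\ge1$.

**THEOREM.** *For a strictly convex function $f:X\to\mathbb R$, the following properties are equivalent:*

a) *$E(f)$ is the shadow of a smooth system.*

b) *There are closed sets $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_m=X$ and continuous maps $v_{j1},\dots,v_{jr_j}:Z_j\setminus Z_{j-1}\to X$ such that*

$$\partial f(x)=\operatorname{co}\{v_{j1}(x),\dots,v_{jr_j}(x)\}\quad\text{for }x\in Z_j\setminus Z_{j-1},\ 1\le j\le m.$$

c) *There are convex functions $g_1,\dots,g_n:X\times\ell^2\to\mathbb R$ of class $C^1$ such that $(*)$ holds at every $x$, with the minimum attained.*

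*Under* b), *one can take $n=r_1+\dots+r_m$ in* c), *and there is a minimizer that depends continuously on $x$.*

The implication b) ⇒ c) requires three lemmas. We first choose the Hilbert space. We then construct finitely many continuous families of nonlinear minorants of $f$, whose convex combinations include all supporting affine functions. These minorants become affine on a larger space, where we smooth their upper envelopes.

Fix an odd integer $q\ge d+1$, and put $s=(q+1)/2$ and $\iota(x)=(x,f(x),0,\dots,0)\in\mathbb R^q$. Let

$$\mathcal F=\{U\circ\iota:\ U\in H^s(\mathbb R^q)\},$$

with the quotient norm. This is a separable infinite-dimensional Hilbert space. By the Sobolev and Morrey embeddings [1], its elements are continuous and vanish at infinity. Moreover $c(x)=\langle c,\delta_x\rangle$ for $c\in\mathcal F$, where $x\mapsto\delta_x\in\mathcal F$ is bounded and continuous.

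Let $\mathcal E$ be the space of functions $\ell=a+c$ with $a$ affine and $c\in\mathcal F$. The decomposition is unique, and we set

$$\|\ell\|^2=a(0)^2+|\nabla a|^2+\|c\|^2,\qquad \widehat\ell(x,w)=a(x)+\langle c,w\rangle.$$

Thus $\widehat\ell$ is a continuous affine function on $X\times\mathcal F$, and

$$\widehat\ell(x,\delta_x)=\ell(x),\qquad |\widehat\ell(x,w)|\le\|\ell\|\,(1+|x|+\|w\|).\tag{4}$$

A *cutoff at $x_0$* is a function $\psi=\Psi\circ\iota$, where $\Psi\in C_c^\infty(\mathbb R^q)$, $0\le\Psi\le1$, and $\Psi=1$ near $\iota(x_0)$. The product of $\psi$ with an element of $\mathbb Rf+\mathcal E$, or with a polynomial in $(x,f(x))$, belongs to $\mathcal F$. The exponent $s$ was chosen to obtain the following standard property, known in harmonic analysis as Ditkin's condition.

**LEMMA 2.** *Let finitely many functions $Q_i\in\mathbb Rf+\mathcal E$ vanish at $x_0$. Then there are cutoffs $\psi$ at $x_0$ for which all the norms $\|\psi Q_i\|$ are arbitrarily small.*

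PROOF. Write $Q_i=U\circ\iota$ with $U\in H^s_{\rm loc}$. Then $U$ vanishes at $\iota(x_0)$. Let $B_\rho$ be the ball of radius $\rho\le1$ about this point. Rescale a fixed $\Psi$ to obtain $\Psi_\rho$ supported in $B_\rho$. Leibniz's rule gives

$$\|\Psi_\rho U\|_{H^s}\le \text{const}\sum_{j=0}^s\rho^{j-s}\|\nabla^jU\|_{L^2(B_\rho)}.$$

For $1\le j\le s$, the Sobolev embedding gives $\nabla^jU\in L_{\rm loc}^{2q/(2j-1)}$. Hölder's inequality then yields $\|\nabla^jU\|_{L^2(B_\rho)}=o(\rho^{s-j})$. Since $\nabla U\in L^{2q}_{\rm loc}$, Morrey's inequality gives $\sup_{B_\rho}|U|=o(\rho^{1/2})$. Hence $\|U\|_{L^2(B_\rho)}=o(\rho^s)$, and the whole sum tends to zero. ∎

A *support at $x$* is an affine function $f(x)+\langle y,\cdot-x\rangle$ with $y\in\partial f(x)$. We say that $\ell\in\mathcal E$ *touches at $x$* if

$$\ell(x)=f(x),\qquad \ell<f\ \text{ on }X\setminus\{x\},\qquad \liminf_{|x'|\to\infty}\frac{f(x')-\ell(x')}{|x'|}>0 .$$

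Outside any neighborhood of $x$, the difference $f-\ell$ then dominates a positive multiple of $1+|\cdot|$. The functions touching at $x$ form a convex set. By strict convexity, this set contains all supports at $x$.

To control what happens as $x\to\infty$, let $\mathcal O$ be the set of pairs $(x,\ell)\in X\times\mathcal E$ such that $\|\ell-a\|<e^{-|x|}$ for some convex combination $a$ of supports at points of the open ball $B(x,1)$. This set is open. Its section at $x$ is convex and contains the supports at $x$.

An *$n$-frame* on a closed set $Z\subset X$ is a family of continuous maps $Z\ni x\mapsto\ell_i^x\in\mathcal E$, $1\le i\le n$, such that for every $x\in Z$:

(i) each $\ell_i^x$ touches at $x$;

(ii) every support at $x$ belongs to $\operatorname{co}\{\ell_1^x,\dots,\ell_n^x\}$;

(iii) each $(x,\ell_i^x)$ belongs to $\mathcal O$.

**LEMMA 3.** *Let $Z\subset Z'$ be closed sets. Suppose that $\partial f=\operatorname{co}\{v_1,\dots,v_r\}$ on $Y=Z'\setminus Z$, with $v_k:Y\to X$ continuous. If $Z$ carries an $n$-frame, then $Z'$ carries an $(n+r)$-frame. If $Z=\emptyset$, then $Z'$ carries an $r$-frame.*

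PROOF. For $x\in Y$, let $a_k^x$ be the support at $x$ with slope $v_k(x)$. If $Z=\emptyset$, these supports form a frame. Assume now that $Z\ne\emptyset$.

The $a_k^x$ need not have limits as $x$ approaches $Z$. We shall express them mostly through the old maps, and give each new map a small weight. By Dugundji's theorem [5], extend the maps $\ell_i$ continuously to $Z'$. Nothing further is required of these extensions.

*Step 1. The weights.* For $x\in Y$, let $(\lambda_{k1}(x),\dots,\lambda_{kn}(x))$ be the unique minimizer on $\Delta_n$ of

$$\lambda\mapsto\Big\|a_k^x-\sum_i\lambda_i\ell_i^x\Big\|^2+\operatorname{dist}(x,Z)\,|\lambda|^2 .$$

It depends continuously on $x$. Let $x\in Y$ tend to $x_0\in Z$. The $a_k^x$ remain bounded in the space of affine functions, and their cluster points are supports at $x_0$. By (ii), the minimum above tends to zero. Consequently

$$a_k^x-\sum_i\lambda_{ki}(x)\,\ell_i^{x_0}\longrightarrow0\quad\text{in }\mathcal E.\tag{5}$$

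A *solution* on a subset of $Y$ will mean continuous maps $x\mapsto\theta(x)\in\,]0,1[$ and $x\mapsto L_i^x,M_k^x\in\mathcal E$ such that all $L_i^x$ and $M_k^x$ touch at $x$, and

$$a_k^x=(1-\theta(x))\sum_i\lambda_{ki}(x)L_i^x+\theta(x)M_k^x\qquad(1\le k\le r).\tag{6}$$

Its *defect* at $x$ is the largest of the numbers $\|L_i^x-\ell_i^x\|$ and $\|M_k^x-\ell_1^x\|$.

*Step 2. Given $x_0\in Z$ and $0<\eta\le1$, there is a neighborhood $V$ of $x_0$ such that $V\cap Y$ carries a solution with defect less than $\eta$.*

Write $\ell_i^0=\ell_i^{x_0}$ and $S_i=f-\ell_i^0$. For $x\in Y$ with $|x-x_0|\le1$, we suppress the dependence on $x$ and put

$$D_k=f-a_k^x,\qquad \Pi=D_1\cdots D_r,\qquad e_k=a_k^x-\sum_i\lambda_{ki}\ell_i^0 .$$

We make four successive choices.

First, by Lemma 2, choose a cutoff $\chi$ at $x_0$ with $\|\chi S_1\|<\eta/2$. The function $1-\chi$ vanishes near $x_0$, each $\ell_i^0$ touches at $x_0$, and $S_1-S_i$ grows at most linearly. Hence $(1-\chi)S_1$ is bounded by a constant multiple of each $S_i$.

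Second, take $\varepsilon>0$ so small that $\theta:=\varepsilon+\varepsilon^2<1/2$ and

$$Q_i:=(1-\varepsilon^2)S_i-\varepsilon(1-\chi)S_1\ \ge\ S_i/2\quad\text{for all }i.$$

Third, by Lemma 2, choose a cutoff $\psi$ at $x_0$ with $\|\psi Q_i\|\le\varepsilon^2$ for all $i$.

Fourth, choose $\kappa>0$, independent of $x$, such that

$$\|\kappa\psi\Pi\|\le\varepsilon^2,\qquad \kappa\Pi\le D_k/2\ \text{ on }\operatorname{supp}\psi\ \text{ for all }k.$$

This is possible because the $D_k$ are nonnegative and are affine functions of $(x',f(x'))$ with bounded coefficients.

Define $L_i$ by

$$(1-\theta)(f-L_i)=(1-\psi)Q_i+\kappa\psi\Pi,\tag{7}$$

and then define $M_k$ by (6). Expanding these definitions gives

$$(1-\theta)(L_i-\ell_i^0)=\varepsilon(\ell_i^0-\ell_1^0)-\varepsilon\chi S_1+\psi Q_i-\kappa\psi\Pi,$$

$$\theta(M_k-\ell_1^0)=e_k+\varepsilon\chi S_1+\kappa\psi\Pi+\sum_i\lambda_{ki}\big[\varepsilon^2(\ell_i^0-\ell_1^0)-\psi Q_i\big].$$

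Thus $L_i$ and $M_k$ belong to $\mathcal E$ and depend continuously on $x$. Moreover, for a constant $K$ depending only on the $\ell_i^0$,

$$\|L_i-\ell_i^0\|\le K\varepsilon,\qquad \|M_k-\ell_1^0\|\le\eta/2+K\varepsilon+\|e_k\|/\varepsilon .$$

In the second choice we also require $K\varepsilon<\eta/4$. By (5) and the continuity of the $\ell_i$, the defect is then less than $\eta$ for $x$ near $x_0$.

It remains to check that $L_i$ and $M_k$ touch at $x$. For $x$ near $x_0$ we have $\psi(x)=1$. The right side of (7) then vanishes at $x$, is positive elsewhere, and is at least $S_i/2$ outside a compact set. So $L_i$ touches at $x$. Next,

$$\theta(f-M_k)=\psi\,(D_k-\kappa\Pi)+(1-\psi)\Big[\varepsilon^2\sum_i\lambda_{ki}S_i+\varepsilon(1-\chi)S_1-e_k\Big].$$

On $\{\psi<1\}$, all the $S_i$ dominate a fixed positive multiple of $1+|\cdot|$. By (4) and (5), so does the bracket when $x$ is close enough to $x_0$. The first term lies between $\psi D_k/2$ and $\psi D_k$. Hence $M_k$ touches at $x$.

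*Step 3. Gluing.* Suppose that solutions $(\theta^\alpha,L_i^\alpha,M_k^\alpha)$ are given on relatively open subsets of $Y$. Let $(\beta_\alpha)$ be a subordinate locally finite partition of unity on their union. Since the weights $\lambda_{ki}$ do not depend on $\alpha$, the formulas

$$\theta=\sum_\alpha\beta_\alpha\theta^\alpha,\qquad(1-\theta)L_i=\sum_\alpha\beta_\alpha(1-\theta^\alpha)L_i^\alpha,\qquad\theta M_k=\sum_\alpha\beta_\alpha\theta^\alpha M_k^\alpha$$

preserve (6). They express $L_i$ and $M_k$ as convex combinations of the $L_i^\alpha$ and of the $M_k^\alpha$, respectively. So they define a solution, whose defect at each point is at most the largest defect used there.

By Step 2, for each $j\ge1$ there is therefore an open neighborhood $V_j$ of $Z$ in $Z'$ and a solution on $V_j\cap Y$ with defect less than $1/j$. We may assume that $\overline{V_{j+1}}\subset V_j$ and $\bigcap_jV_j=Z$. Glue once more, using the $j$-th solution on $V_j\setminus\overline{V_{j+2}}$. We obtain a solution on $V_1\cap Y$ whose defect is less than $1/j$ on $V_{j+1}\cap Y$.

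Setting $L_i^x=\ell_i^x$ and $M_k^x=\ell_1^x$ for $x\in Z$ now gives $n+r$ continuous maps on $V_1$. They satisfy (i) and (ii). As $\mathcal O$ is open, they satisfy (iii) on a smaller open neighborhood $V$ of $Z$.

*Step 4. Extension to $Z'$.* Choose continuous functions $\tau,\tau':Z'\to[0,1]$ such that $\tau=1$ near $Z$, $\tau'=1$ on $\{\tau>0\}$, and $\operatorname{supp}\tau'\subset V$. The maps

$$\tau'L_i+(1-\tau')a_1,\qquad \tau M_k+(1-\tau)a_k$$

are well defined and continuous on $Z'$. They satisfy (i) and (iii) by convexity. Where $\tau=0$, each $a_k$ is one of them. At points of $Y$ where $\tau>0$, relation (6) places $a_k$ on the segment from $\sum_i\lambda_{ki}L_i$ to $\tau M_k+(1-\tau)a_k$. This proves (ii). ∎

**LEMMA 4.** *Let $X\ni\xi\mapsto\ell^\xi\in\mathcal E$ be continuous and satisfy* (i) *and* (iii). *Then there is a convex $C^1$ function $g:X\times\mathcal F\to\mathbb R$ such that $g\ge\widehat{\ell^\xi}$ for all $\xi$, and $g(x,\delta_x)=f(x)$ for all $x$.*

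PROOF. We work in the Hilbert space $X\times\mathcal F\times\mathbb R$, with points $z=(x,w,t)$. Put

$$C=\overline{\operatorname{co}}\,\{(x,\delta_x,t):t\ge f(x)\},\qquad A_\xi(z)=\frac{\widehat{\ell^\xi}(x,w)-t}{(1+\|\nabla\widehat{\ell^\xi}\|^2)^{1/2}},\qquad\varphi=\sup_\xi A_\xi .$$

Each $A_\xi$ is affine, has a unit gradient, and is nonpositive on $C$. Hence $\varphi$ is finite, convex, $1$-Lipschitz, and nonpositive on $C$. Note also that $t\ge f(x)$ on $C$.

*We first show that $\varphi$ is Fréchet differentiable at every $z=(x,w,t)\in C$ with $\varphi(z)=0$.*

Let $a$ be a support at a point whose distance from $x$ is at least $1$. Let $b$ be the unit vector from $x$ toward that point. The nonnegative convex function $f-a$ is no larger at $x+b$ than at $x$. Therefore

$$f(x)-a(x)\ge\tfrac12f(x)+\tfrac12f(x+b)-f(x+b/2).$$

By strict convexity, the right side has a positive minimum over all unit vectors $b$. We also have $a(x)+|\nabla a|\le\sup_{B(x,1)}f$. Thus there is $\gamma>0$, depending only on $x$, such that

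$$f(x)-a(x)\ge\gamma(1+|\nabla a|).$$

This inequality passes to convex combinations of such supports. By (iii) and (4), it follows that $A_\xi(z)\le-\gamma/4$ for large $|\xi|$.

Any sequence with $A_{\xi_j}(z)\to0$ is therefore bounded, and each of its cluster points $\xi$ satisfies $\widehat{\ell^\xi}(x,w)=t$. Given $\rho>0$, property (i) provides a constant $K$ such that

$$|x'-\xi|\le\rho+K\big(t'-\widehat{\ell^\xi}(x',w')\big)$$

whenever $w'=\delta_{x'}$ and $t'\ge f(x')$. This inequality defines a closed convex set, so it holds on $C$. At $z$ it gives $|x-\xi|\le\rho$. Hence $\xi_j\to x$, and $A_x(z)=0$.

We conclude by Šmulian's argument. For $u\ne0$, choose $\xi$ with $A_\xi(z+u)\ge\varphi(z+u)-\|u\|^2$. As $u\to0$ we have $A_\xi(z)\to0$, so $\xi\to x$, and

$$0\le\varphi(z+u)-\langle\nabla A_x,u\rangle\le\langle\nabla A_\xi-\nabla A_x,u\rangle+\|u\|^2=o(\|u\|).$$

*We next smooth $\varphi$ outside $C$.* The function $R=\operatorname{dist}(\cdot,C)^2$ is convex and $C^1$. Put

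$$h(z)=\sup_{\|y\|\le1}\Big\{\langle y,z\rangle-\varphi^*(y)+\tfrac12(1-\|y\|^2)R(z)\Big\}.$$

Then $h$ is convex and continuous, and

$$\varphi\le h\le\varphi+R/2.\tag{8}$$

For $z\notin C$, the dual formula for the Moreau envelope gives

$$h(z)=\min_u\Big\{\varphi(u)+\frac{\|z-u\|^2}{2R(z)}\Big\}+\frac{R(z)}2 .$$

Freezing the minimizer $u$ gives a local $C^1$ majorant of $h$ that agrees with $h$ at $z$. Since $h$ is convex, it is Fréchet differentiable at $z$. Together with (8) and the first part, this shows that $h$ is Fréchet differentiable at each of its zeros.

*Finally we solve $h=0$ for $t$.* By (iii) and (4),

$$\widehat{\ell^\xi}(x,w)\le f(x)+1+|x|+\|w\|\quad\text{for all }\xi .$$

Fix $(x,w)$ and $\rho>0$. For large $t$, the ball of radius $\rho$ about $(x,w,t)$ thus lies in $\{\varphi\le0\}$. Since the $A_\xi$ have unit gradients, $\varphi(x,w,t)\le-\rho$. As $R$ is nonincreasing in $t$, (8) shows that $h(x,w,t)\to-\infty$ when $t\to+\infty$. It also shows that $h(x,w,t)\to+\infty$ when $t\to-\infty$.

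The convex function $h(x,w,\cdot)$ therefore has a unique zero $g(x,w)$, and $\partial_th<0$ there. We have

$$C\subset E(g)=\{h\le0\}\subset\{\varphi\le0\}.$$

So $g$ is convex, majorizes every $\widehat{\ell^\xi}$, and satisfies $g(x,\delta_x)=f(x)$.

At a point $z$ of the graph of $g$, put $\zeta=-\nabla_{(x,w)}h(z)/\partial_th(z)$. For each $\eta>0$ and all small $u\ne0$, the number $h\big(z+(u,\langle\zeta,u\rangle\pm\eta\|u\|)\big)$ is negative for the upper sign and positive for the lower sign. Hence $g$ is Fréchet differentiable, with gradient $\zeta$. A convex function that is Fréchet differentiable everywhere is $C^1$ (see [9]). ∎

PROOF OF THE THEOREM. For c) ⇒ a), take $G_i(x,t,w)=g_i(x,w)-t$.

Assume a), and apply Lemma 1 to $E(f)$ at the points $(x,f(x))$. Since $f$ is finite everywhere, each $y_B$ is a positive multiple of a vector $(v_B,-1)$. The $v_B$ are continuous where defined, and

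$$\partial f(x)=\operatorname{co}\{v_B(x):(x,f(x))\in U_B\}.$$

Let $\mathcal B(x)=\{B:(x,f(x))\in F_B\}$. This collection has between $1$ and $2^n-1$ members. As the $F_B$ are closed, $\mathcal B(x')\subset\mathcal B(x)$ for $x'$ near $x$. Hence the sets

$$Z_j=\{x:\operatorname{card}\mathcal B(x)\ge2^n-j\},\qquad 0\le j\le 2^n-1,$$

are closed, and $\mathcal B$ is locally constant on each $Z_j\setminus Z_{j-1}$. The sets $B$ occurring in the formula for $\partial f(x)$ are the minimal members of $\mathcal B(x)$. Listing the corresponding $v_B$, with repetitions if needed, gives b).

Assume b). Successive applications of Lemma 3 give an $n$-frame on $X$, with $n=r_1+\dots+r_m$. Apply Lemma 4 to each of its maps to obtain $g_1,\dots,g_n$. Given $x$, write a support $a$ at $x$ as $\sum_i\lambda_i\ell_i^x$ with $\lambda\in\Delta_n$. For every $w\in\mathcal F$,

$$\max_ig_i(x,w)\ge\sum_i\lambda_i\widehat{\ell_i^x}(x,w)=a(x)=f(x).$$

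Equality holds at $w=\delta_x$, which depends continuously on $x$. Since $\mathcal F$ is isometric to $\ell^2$, this proves c). ∎

REMARK. The implication a) ⇒ b) does not use strict convexity, and b) is unaffected by adding $|\cdot|^2$. So an arbitrary convex function $f:X\to\mathbb R$ satisfies b) if and only if $f+|\cdot|^2$ satisfies c).

Slater's condition and attainment are both needed. Without the former, $\operatorname{dist}(\cdot,E(f))^2\le0$ describes every epigraph. Without the latter, $|x|=\inf_{w\in\mathbb R}(|x|^2+e^{2w})^{1/2}$.

REMARK. In b), the last nonempty layer is open. Its maps $v_{jk}$ agree on the dense set where $f$ is differentiable, and hence on the whole layer. Thus $f$ is $C^1$ there. A strictly convex function on $\mathbb R$ with a dense set of kinks therefore has no representation c), although all its subdifferentials are polytopes.

## 3. Application

For semialgebraic functions, the chain in b) always exists once the subdifferentials are polytopes. We use the Tarski–Seidenberg theorem and two standard facts (see [3], [4]):

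- The finite members of a semialgebraic family of sets have bounded cardinality.
- For a semialgebraic map on a nonempty closed semialgebraic set $Z$, the closure of the set of discontinuity points has dimension less than $\dim Z$.

**COROLLARY 1.** *Let $f:\mathbb R^d\to\mathbb R$ be strictly convex and semialgebraic. Then $f$ has a representation* c) *if and only if every $\partial f(x)$ is a polytope. In that case the number of vertices has a finite maximum $k$, and the least possible $n$ satisfies*

$$\log_2(k+1)\le n\le kd+1.$$

PROOF. Necessity and the lower bound follow from Lemma 1.

Conversely, the vertex sets form a semialgebraic family, so $k$ is finite. List the vertices lexicographically, repeating the last one if necessary. This gives a semialgebraic map $v=(v_1,\dots,v_k)$. Start from $Z=\mathbb R^d$, and repeatedly replace $Z$ by the closure of the discontinuity set of $v|_Z$. We reach the empty set after at most $d+1$ steps. This gives b) with at most $d+1$ layers. By the last remark, one map suffices on the open layer. On each of the others, $k$ maps suffice. ∎

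REMARK. The auxiliary variable cannot be removed. Consider

$$f(x)=(x_1^2+x_2^4)^{1/2}+|x|^2\qquad(x\in\mathbb R^2).$$

This function is $C^1$ off the origin, and $\partial f(0)=[-1,1]\times\{0\}$. The theorem represents it with three functions $g_i$. However, along $x_1=cx_2^2$ its gradient tends to $(c/\sqrt{1+c^2},0)$. An upper envelope of finitely many $C^1$ functions on $\mathbb R^2$ has only finitely many such limits at a point.

We turn to sets. A *body* is a bounded closed convex set with $0$ in its interior. It is *strictly convex* if its boundary contains no segment. It is *smooth* if it has exactly one supporting hyperplane at each boundary point.

**COROLLARY 2.** *A strictly convex semialgebraic body $C\subset\mathbb R^d$ is the shadow of a smooth system if and only if all its normal cones are polyhedral. The system can then be chosen with $W=\ell^2$, with the $G_i$ of class $C^1$, and with each $\{G_i\le0\}$ a smooth body.*

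PROOF. Necessity follows from Lemma 1.

For sufficiency, let $f$ be the square of the gauge of $C$. It is strictly convex and semialgebraic. We have $\partial f(0)=\{0\}$, and every other $\partial f(x)$ is a compact base of a normal cone of $C$. Corollary 1 and the theorem give functions $g_i$ and a continuous minimizer $w(x)$. After a translation, $w(0)=0$. Choose $\rho$ with $|x|^2+\|w(x)\|^2\le\rho$ on $C$, and put

$$G_i(x,w)=g_i(x,w)-1+\big(|x|^2+\|w\|^2-\rho\big)_+^2 .$$

These functions are convex and $C^1$, and they are negative at the origin. Their shadow is $C$. Each set $\{G_i\le0\}$ is bounded, and its normal cone at a boundary point is the ray through $\nabla G_i$. ∎

In [13], formula (1) is applied to support functions in order to describe the closed convex hull of a union. In the same way, Corollary 2 has a polar form.

**COROLLARY 3.** *Let $K\subset\mathbb R^d$ be a smooth semialgebraic body. The following properties are equivalent:*

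a) *Every proper exposed face of $K$ is a polytope.*

b) *There are strictly convex bodies $K_1,\dots,K_n$ in $\mathbb R^d\times\ell^2$ such that*

$$K=\Big\{y\in\mathbb R^d:\ (y,0)\in\operatorname{co}\bigcup_{i=1}^nK_i\Big\}.$$

PROOF. Assume a). The polar $C=K^\circ$ is a strictly convex semialgebraic body. Its nonzero normal cones are generated by the proper exposed faces of $K$. By Corollary 2, $C$ is the projection of an intersection of smooth bodies $S_1,\dots,S_n$. Their polars $K_i$ are strictly convex bodies, and they are weakly compact. Thus

$$\Big(\bigcap_iS_i\Big)^\circ=\overline{\operatorname{co}}\bigcup_iK_i=\operatorname{co}\bigcup_iK_i .$$

A point $(y,0)$ belongs to this set exactly when $y\in C^\circ=K$.

Assume b). By the Hahn–Banach theorem, a linear form with maximum $1$ on $K$ extends to a continuous linear form bounded above by $1$ on $\operatorname{co}\bigcup_iK_i$. The extension equals $1$ at no more than one point of each $K_i$. The corresponding face of $K$ is a section of the convex hull of these points, so it is a polytope. ∎

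We finish by showing that the theorem and Corollary 1 fail without strict convexity. The argument is a form of the neighborliness obstruction of [6] and [11].

**PROPOSITION.** *The semialgebraic convex function*

$$f(x)=\max_{|\sigma|\le1}\,(x_1\sigma+x_2\sigma^2+x_3\sigma^3-\sigma^4)\qquad(x\in\mathbb R^3)$$

*satisfies property* b) *of the theorem, but $E(f)$ is not the shadow of any smooth system.*

PROOF. The set $\partial f(x)$ is the convex hull of the points $(\sigma,\sigma^2,\sigma^3)$ over the maximizers $\sigma$, of which there are at most four. Property b) follows as in the proof of Corollary 1.

Any two distinct numbers $\alpha,\beta\in[-1,1]$ are the only maximizers for some $x$. Indeed, we can choose $x$ so that the polynomial differs from $-(\sigma-\alpha)^2(\sigma-\beta)^2$ by a constant.

Suppose that $E(f)$ is a shadow. By Lemma 1 a), for each $\alpha$ there is a pair $(\lambda^\alpha,y^\alpha)$ in some $\Lambda(z)$, with $y^\alpha$ a positive multiple of $(\alpha,\alpha^2,\alpha^3,-1)$. Inequality (3) depends on $z$ only through $\langle y,z\rangle$. So this pair belongs to $\Lambda(x,f(x))$ whenever $\alpha$ is a maximizer at $x$.

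There are finitely many possible supports, so we can choose $\alpha\ne\beta$ with $\operatorname{supp}\lambda^\alpha=\operatorname{supp}\lambda^\beta$. Take $x$ for which $\alpha$ and $\beta$ are the only maximizers. By Lemma 1 a), for small $\varepsilon>0$,

$$(1+\varepsilon)(\lambda^\alpha,y^\alpha)-\varepsilon(\lambda^\beta,y^\beta)\in\Lambda(x,f(x)).$$

Hence $(1+\varepsilon)y^\alpha-\varepsilon y^\beta$ is normal to $E(f)$ at $(x,f(x))$. But this normal cone is generated by the linearly independent vectors $y^\alpha$ and $y^\beta$, a contradiction. ∎

REMARK. The theorem shows that, for strictly convex functions on $\mathbb R^d$, no space of auxiliary variables is more expressive than $\ell^2$. We do not know whether a finite-dimensional space always suffices, even in the semialgebraic case.

## REFERENCES

[1] R. A. Adams, J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.

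[2] D. Azagra, C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. **114** (2017), 133–158.

[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. **1** (1951), 353–367.

[6] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program. **175** (2019), 109–118.

[7] J. Gouveia, P. A. Parrilo, R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38** (2013), 248–264.

[8] J. W. Helton, J. Nie, *Semidefinite representation of convex sets*, Math. Program. **122** (2010), 21–64.

[9] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

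[10] R. T. Rockafellar, *A property of piecewise smooth functions*, Comput. Optim. Appl. **25** (2003), 247–250.

[11] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim. **30** (2020), 1033–1047.

[12] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. **2** (2018), 26–44.

[13] M. Volle, *On the subdifferential of an upper envelope of convex functions*, Acta Math. Vietnam. **19** (1994), no. 2, 137–148.

[14] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.
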